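# Learning Who Influences Whom from Unordered Data: The Value of Order Is Quasi-Polynomial

Claude

*Autonomous unpublished manuscript*

Working Paper, January 2027

**Abstract.** We determine when, and how fast, the direction of influence in a network can be learned from unordered sets of adopters. We work in the model of Dahleh, Tsitsiklis, and Zoumpoulis, with a common idiosyncratic rate, a common influence rate, and an arbitrary directed graph. We characterize the pairs of graphs that generate the same distribution of sets, by a criterion that can be checked in polynomial time. For $n$ agents and maximum degree $\Delta$, we then prove that $\Delta^{\Theta(\log\Delta)}\log n$ sets are necessary and sufficient to learn the graph up to this equivalence. In contrast, $O(\Delta^2\log n)$ sequences recover it exactly. The lower bound holds even among graphs that sets determine uniquely. For acyclic networks, polynomially many sets suffice.

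**Keywords:** Network inference, influence, ordered/unordered data, identifiability, sample complexity, tournaments

## 1 Introduction

The owners of an app, the mutations found in a biopsy, the machines found compromised in an audit: each is a list produced by a process that unfolded in time, and each is often recorded without its order. Such lists can show that two entities are related. It is less clear that they can show which of the two influences the other, since the natural evidence for direction is precedence. We answer two questions. When do unordered sets determine who influences whom? When they do, how many more sets than sequences are needed?

**Motivation.** Dahleh, Tsitsiklis, and Zoumpoulis (2014) proposed to measure the value of temporal data by comparing the sample complexities of learning with sets and with sequences. For stars whose edges carry zero or infinite influence, they found gaps of order up to $n$. For finite rates, they tested the complete graph against the complete graph less one edge, using $\Theta(n^2)$ sequences or $O(n^6)$ sets. These results suggest that discarding the order costs at most a polynomial factor whenever learning remains possible. We show that this is false, and find the true order of the cost.

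**Background and related literature.** Dahleh et al. (2014) also give a learnability condition for zero/infinite rates, and Dahleh et al. (2015) compare the data modes on further binary tests. With time stamps, logarithmically many cascades suffice for bounded-degree graphs in several models (Netrapalli and Sanghavi, 2012; Abrahao, Chierichetti, Kleinberg, and Panconesi, 2013).

Without time stamps, Amin, Heidari, and Kearns (2014) learn trees when the seeds are known. Hoffmann and Caramanis (2019) recover the edges of bounded-degree graphs, without their directions, in a discrete-time model. For a multiplicative analogue of our model, Gotovos, Burkholz, Quackenbush, and Jegelka (2021) exhibit unidentifiable examples and show that additional independent items act as a clock. Lalovic and Kiss (2026) construct indistinguishable graphs for a complementary data mode, times without identities. To our knowledge, no earlier work characterizes the directed graphs that adoption sets cannot distinguish, or finds the sample complexity of distinguishing the rest.

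Our characterization plays the role that Markov equivalence plays for Bayesian networks (Verma and Pearl, 1990). Several of our tools have earlier sources. Modules and the forcing of orientations along induced paths go back to Gallai (1967) and, for the kind of orientation that arises here, to Skrien (1982). Our chains are a directed version of those of Chudnovsky, Kim, Oum, and Seymour (2016). Estimating equations built from a Markov generator appear in Hansen and Scheinkman (1995) and Baddeley (2000). Our estimator for sequences is a local version of the First-Edge idea of Abrahao et al. (2013).

**Overview.** Section 3 characterizes equivalent graphs. It also shows that inequivalent graphs disagree on the probability of some set of $O(\log\Delta)$ agents. Section 4 turns this into an upper bound of $\Delta^{O(\log\Delta)}\log n$ sets, and proves a lower bound of the same form. Proofs are in the Appendix.

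## 2 The Model

Let $G$ be a loopless directed graph on a set $V$ of $n\ge3$ agents, with adjacency matrix $A$. Bi-directed edges are allowed. Initially nobody has adopted. When the set of adopters is $S$, an agent $j\notin S$ adopts at rate
$$r_j(S)=\lambda+\mu\sum_{i\in S}A_{ij}.$$
Let $Z_t$ be the set of adopters at time $t$. The process stops at an independent horizon $T$, exponential with rate $h$. For each of $N$ independent products, the learner observes either the *set* $Z=Z_T$, or the *sequence* in which its members adopted.

The rates $\lambda,\mu,h>0$ are arbitrary known constants. The general-network setting of Dahleh et al. (2014) is $\lambda=\mu=h$. Throughout, $c$ and $C$ denote positive constants that depend only on these rates.

For $2\le\Delta\le n-1$, let $\mathcal G_{n,\Delta}$ be the class of graphs in which every agent has at most $\Delta$ neighbors, counting both directions. Two graphs are *equivalent* if they give $Z$ the same distribution. A graph is *learnable* if it is equivalent to no other graph.

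## 3 Conditions on Topology for Learnability

### 3.1 Reversible Strands

Let $d_i$ be the out-degree of $i$. A set is *level* if its members have equal out-degrees. The *type* of a pair is $w_{ij}=A_{ij}+A_{ji}$. The pair is *one-way* if $w_{ij}=1$, and *symmetric* if $w_{ij}\in\{0,2\}$. A *tournament* is a set whose pairs are all one-way. A vertex is *balanced* on a symmetric pair if it is one-way with both members and sends an edge to exactly one of them.

A vertex $u\notin X$ *splits* $X$ if $(A_{ux},A_{xu})$ is not the same for all $x\in X$. A *module* is a set that no vertex splits. The *closure* $[X]$ is the smallest module containing $X$, obtained by repeatedly adding splitters. We write $[X]_P$ for the closure of $X$ after a set $P$ of other vertices is deleted.

We call $X$ *masked* if:

- **(M1)** $[X]$ is level, and every vertex of $[X]\setminus X$ is one-way with every vertex of $X$;
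- **(M2)** the symmetric pairs inside $[X]\setminus X$ are disjoint;
- **(M3)** for each such pair $P$, every vertex of $[X]_P$ is balanced on $P$.

A *strand* is a directed path, or a directed cycle of length at least four, whose edges are exactly the one-way pairs among its vertices. It is *short* if it is a single edge, a two-edge path, or a four-cycle. It is a *ring* if it is a cycle of length at least five, its vertices form a module, and all its symmetric pairs have the same type.

A strand is *reversible* if it is a ring, or if it is short and its vertex set is masked.

### 3.2 The Characterization

Put $\ell=3\lceil\log_{3/2}\Delta\rceil+9$.

**Proposition 1.** *For $G,G'\in\mathcal G_{n,\Delta}$, the following are equivalent.*

*(i) $G$ and $G'$ generate the same distribution of sets.*

*(ii) They assign the same probability to $\{Z=S\}$ whenever $|S|\le\ell$.*

*(iii) They have the same out-degrees, and $G'$ is obtained by reversing a family of reversible strands of $G$.*

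*The same holds if the horizon has any other given distribution on $(0,\infty)$.*

Form a multigraph with one edge from the first to the last vertex of each reversible strand, a cycle giving a loop. This can be done in polynomial time.

**Corollary 1.** *A graph is learnable if and only if this multigraph has no directed cycle. In particular, every acyclic graph is learnable. A tournament is learnable if and only if it has no level module with two or more vertices.*

### 3.3 Discussion

The criterion depends on neither the rates nor the horizon. Sets always determine the out-degrees and the joint influences $A_{ij}+A_{ji}$, so only directions can be lost. The loss can be complete: a directed cycle is equivalent to its reverse, and all regular tournaments on $V$ are equivalent.

The reason is that, within a level tournament, the total rates of entering and of leaving a subset depend only on its size. To reveal the direction of an edge inside it, a set must connect that edge to an irregularity, through a chain of splitters. Equality of out-degrees forces the successive layers of splitters to grow geometrically. This is the source of the logarithm in $\ell$.

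## 4 Theoretical Guarantees for General Networks

**Table 1.** Number of products needed to learn the graph, up to equivalence in the case of sets.

| Class | Sets | Sequences |
|---|---|---|
| All directed graphs | $n^{\Theta(\log n)}$ | $O(n^2\log n)$ |
| Maximum degree $\Delta$ | $\Delta^{\Theta(\log\Delta)}\log n$ | $O(\Delta^2\log n)$ |
| Acyclic, maximum degree $\Delta$ | $\Delta^{O(1)}\log n$ | $O(\Delta^2\log n)$ |

In the statements below, $0<\delta<1$.

### 4.1 Learning with Sequences

**Proposition 2.** *Every $G\in\mathcal G_{n,\Delta}$ can be recovered exactly, with probability $1-\delta$, from $C\Delta^2\log(n/\delta)$ sequences.*

### 4.2 Learning with Sets

**An algorithm for learning.** Let $\mathcal L_H$ be the generator of the adoption process on a candidate graph $H$. For $S\subseteq B\subseteq V$, let $\chi(Z)=\mathbb 1\{Z\cap B=S\}$ and
$$\psi_{H,B,S}(Z)=\mathcal L_H\chi(Z)-h\big(\chi(Z)-\chi(\emptyset)\big).$$
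Integration by parts in the horizon shows that this statistic has mean zero when $H$ is the true graph. Let $\Lambda=\lceil C_0\Delta^3\rceil$, for a large constant $C_0$. The algorithm has two steps.

- Give each $H\in\mathcal G_{n,\Delta}$ a score: the largest absolute empirical mean of $\psi_{H,B,S}$, over all $S\subseteq B$ with $|B|\le\Lambda$.
- Return a graph with the smallest score.

**Proposition 3.** *Let $G\in\mathcal G_{n,\Delta}$, and let $\omega$ be the size of its largest tournament. With probability $1-\delta$, the algorithm returns a graph equivalent to $G$, provided that*
$$N\ge\Delta^{C\min\{\omega,\,\log\Delta\}}\log(n/\delta).$$
*If $G$ is acyclic, then $N\ge\Delta^C\log(n/\delta)$ suffices to return $G$ itself.*

**A matching lower bound.**

**Proposition 4.** *Let $C\le\Delta\le n-1$. Any estimator that recovers every learnable graph in $\mathcal G_{n,\Delta}$ with probability at least $2/3$ needs*
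$$N\ge\Delta^{c\log\Delta}\log n$$
*sets. This holds for every horizon distribution, even if the horizon of each product is revealed.*

**Running time.** The algorithm above is an exhaustive search. A second algorithm avoids the search, and attains the order of the lower bound whenever $\Delta=n^{\Omega(1)}$.

**Proposition 5.** *A graph equivalent to $G\in\mathcal G_{n,\Delta}$ can be found, with probability $1-\delta$, using $n^{O(\log\Delta)}\log(2/\delta)$ sets and arithmetic operations.*

### 4.3 Discussion

The hard instances are two nearly regular tournaments that differ in the direction of one triangle. That direction affects the distribution of sets only through the joint action of logarithmically many other triangles, each of which rarely carries an adoption. A sequence, by contrast, gives direct evidence whenever two vertices of the triangle adopt first.

Proposition 3 shows that instances of this kind are the only obstacle, in the following sense. A superpolynomial gap requires both directed cycles and large groups of agents joined pairwise by one-way influence.

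## 5 Conclusion

The order of adoptions is indispensable exactly for the graphs excluded by Corollary 1. For the others it is worth at most a quasi-polynomial factor in the degree, and for some it is worth that much.

We have not matched the constants in the exponents of Propositions 3 and 4. The lower bound applies to any larger model containing ours, but the characterization and the upper bounds use common, known rates. Extending them to heterogeneous rates remains open.

## Bibliography

Abrahao, B., F. Chierichetti, R. Kleinberg, and A. Panconesi (2013), "Trace complexity of network inference." In *Proceedings of KDD*, 491–499.

Amin, K., H. Heidari, and M. Kearns (2014), "Learning from contagion (without timestamps)." In *Proceedings of ICML*, 1845–1853.

Baddeley, A. J. (2000), "Time-invariance estimating equations." *Bernoulli*, 6, 783–808.

Chudnovsky, M., R. Kim, S. Oum, and P. Seymour (2016), "Unavoidable induced subgraphs in large graphs with no homogeneous sets." *Journal of Combinatorial Theory, Series B*, 118, 1–12.

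Dahleh, M. A., J. N. Tsitsiklis, and S. I. Zoumpoulis (2014), "The value of temporally richer data for learning of influence networks." Working paper, MIT.

Dahleh, M. A., J. N. Tsitsiklis, and S. I. Zoumpoulis (2015), "The value of temporal data for learning of influence networks: A characterization via Kullback-Leibler divergence." In *Proceedings of IEEE CDC*.

Gallai, T. (1967), "Transitiv orientierbare Graphen." *Acta Mathematica Academiae Scientiarum Hungaricae*, 18, 25–66.

Gotovos, A., R. Burkholz, J. Quackenbush, and S. Jegelka (2021), "Scaling up continuous-time Markov chains helps resolve underspecification." arXiv:2107.02911.

Hansen, L. P. and J. A. Scheinkman (1995), "Back to the future: Generating moment implications for continuous-time Markov processes." *Econometrica*, 63, 767–804.

Harris, T. E. (1960), "A lower bound for the critical probability in a certain percolation process." *Proceedings of the Cambridge Philosophical Society*, 56, 13–20.

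Hoffmann, J. and C. Caramanis (2019), "Learning graphs from noisy epidemic cascades." arXiv:1903.02650.

Lalovic, M. and I. Z. Kiss (2026), "Non-identifiability of a contact graph from ordered infection times." arXiv:2612.22458.

Netrapalli, P. and S. Sanghavi (2012), "Finding the graph of epidemic cascades." arXiv:1202.1779.

Skrien, D. J. (1982), "A relationship between triangulated graphs, comparability graphs, proper interval graphs, proper circular-arc graphs, and nested interval graphs." *Journal of Graph Theory*, 6, 309–316.

Verma, T. and J. Pearl (1990), "Equivalence and synthesis of causal models." In *Proceedings of UAI*.

## Appendix

### Preliminaries

We use $+$ and $-$ for adding and removing vertices. The total adoption rate in state $S$ is $n\lambda+\theta(S)$, where
$$\theta(S)=\sum_{i\in S}(\mu d_i-\lambda)-\mu\sum_{i,j\in S}A_{ij}.$$
Let $q(S)$ be the function $t\mapsto q_t(S)=e^{n\lambda t}\,\mathbb P(Z_t=S)$, and let $(K_\theta f)(t)=\int_0^te^{-\theta(t-s)}f(s)\,ds$. The forward equations read
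$$q(\emptyset)=1,\qquad q(S)=K_{\theta(S)}\sum_{j\in S}r_j(S)\,q(S-j).\tag{1}$$
The operators $K_\theta$ commute, preserve positivity, and satisfy
$$K_\theta-K_{\theta'}=(\theta'-\theta)K_\theta K_{\theta'}.\tag{2}$$

By (1), $q(S)$ depends only on the subgraph induced on $S$ and on the *labels* $d_i$, $i\in S$. We also use (1) to define $q$ for *labeled graphs*, whose labels in $[0,\Delta]$ need not be their out-degrees. Two facts follow by induction.

- **(F1)** For a level tournament $S$, the function $q(S)$ depends only on $|S|$ and the common label. Indeed, so do $\theta(S)$ and $\sum_{j\in S}r_j(S)$.
- **(F2)** If $S$ and $W$ are disjoint and no edge joins them, then $q(S\cup W)=q(S)q(W)$. Both sides solve the same differential equation.

For a second graph $G'$ on the same vertices, whose quantities carry primes, define the *defect*
$$e(S)=\sum_{j\in S}\big(r_j(S)-r'_j(S)\big)q(S-j)-\big(\theta(S)-\theta'(S)\big)q(S).$$
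Subtracting the forward equations gives
$$(q-q')(S)=K_{\theta'(S)}\Big[e(S)+\sum_{j\in S}r'_j(S)\,(q-q')(S-j)\Big].\tag{3}$$
If the labels agree and $G'$ is obtained by reversing a set $R$ of one-way edges of $G$, then
$$e(S)=\mu\sum_{(i,j)\in R,\ i,j\in S}\big(q(S-j)-q(S-i)\big).\tag{4}$$
This sum telescopes along directed paths. We call a pair *reversed* if its edge is in $R$.

A function $f$ is *definite of order $s$* if it has a constant strict sign on $(0,\infty)$ and $|f(t)|\ge(ct)^s/s!$ for $0<t\le\Delta^{-2}$. For sets of size $O(\Delta)$ we have $\theta(S)\le C\Delta^2$. Thus, once $c$ is small enough, applying $\mu K_{\theta(S)}$ takes order $s$ to order $s+1$ with the same $c$.

A *witness* is a set $S$ such that $e(S)$ is definite of order $|S|$, while $e$ vanishes identically on all proper subsets of $S$. By (3), at a witness
$$(q-q')(S)=K_{\theta'(S)}\,e(S).\tag{5}$$
A witness therefore has different probabilities under $G$ and $G'$, for every horizon distribution.

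### Proof of Proposition 1

Lemmas 1–5 show that (iii) holds unless there is a small witness. Lemma 6 gives the converse. Lemmas 1–3 hold for arbitrary labeled graphs.

**Lemma 1.** *Either there is a witness with at most four vertices, or all of the following hold.*

*(a) The labels of $G$ and $G'$ agree.*

*(b) $G'$ is obtained by reversing a set $R$ of one-way edges, each joining vertices with equal labels.*

*(c) Let $(i,j)\in R$ and $k\ne i,j$. If $d_k\ne d_i$, then $k$ does not split $\{i,j\}$. If $w_{ik}\ne w_{jk}$, then $(k,i)\in R$ or $(j,k)\in R$.*

*(d) If $\{v,z\}$ is reversed, then at most one other vertex is one-way with $v$ and symmetric with $z$.*

*Proof.* We treat the conditions in turn, assuming the earlier ones. The computations also show that (a), (b), (c) make the defect vanish on sets of size one, two, three, respectively.

(a) We have $e(\{i\})=\mu(d'_i-d_i)q(i)$, which is definite if $d_i\ne d_i'$.

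(b) With $f=A-A'$,
$$e(\{i,j\})=\mu f_{ij}\big(q(i)+q(ij)\big)+\mu f_{ji}\big(q(j)+q(ij)\big).$$
This is definite unless $f_{ij},f_{ji}$ both vanish or have opposite signs. In the latter case a one-way edge is reversed, and the defect is $\pm\mu(q(i)-q(j))$. By (2), it is definite of order two if $d_i\ne d_j$, and zero otherwise.

We record a consequence, obtained from this computation and (5) by identifying $x$ with $y$:

> $(\ast)$ Suppose $d_x=d_y$, $u$ splits $\{x,y\}$, and either $d_u\ne d_x$ or $w_{ux}\ne w_{uy}$. Then $q(ux)-q(uy)$ is definite of order three.

For a fixed common label, let $\varphi_w$ be the value of $q$ on a level pair of type $w$. The computation also gives $\varphi_0<\varphi_1<\varphi_2$.

(c) Let $S=\{i,j,k\}$. If $d_k\ne d_i$, or if $k$ is symmetric with both $i$ and $j$, then only $(i,j)$ is reversed in $S$. So $e(S)=\mu(q(ik)-q(jk))$, which is definite by $(\ast)$ if $k$ splits $\{i,j\}$, and zero otherwise. If $S$ is a level tournament, then $e(S)=0$.

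Next, suppose $S$ is level and $w_{ik}=1\ne w_{jk}=w$. Then $e(S)/\mu$ equals $0$, $\varphi_1-\varphi_w$, or $2(\varphi_1-\varphi_w)$, according as $(k,i)\in R$, the pair $\{i,k\}$ is not reversed, or $(i,k)\in R$. The case $w_{jk}=1\ne w_{ik}$ is analogous.

(d) Suppose $x,y$ are two such vertices, and let $S=\{v,z,x,y\}$. By (c), $R$ contains $z\to v$, $v\to x$, $v\to y$, or the three opposite edges. So $S$ is level. Applying (c) to $\{v,x\}$ and $y$ shows that $\{x,y\}$ is one-way, say $x\to y$.

Put $s=w_{xz}$ and $s'=w_{yz}$. If $\{x,y\}$ is reversed, then $s=s'$ by (c). In that case $S-x$ and $S-y$ are isomorphic, so this edge contributes nothing to (4). Hence $e(S)=\pm\mu\Pi$, where
$$\Pi=q(vxz)+q(vyz)-q(vxy)-q(xyz).$$

Let $J_m$ be the operator $K_\theta$ of a level triple with $m$ edges. By (1),
$$\Pi=J_{s+2}\nu_s+J_{s'+2}\nu_{s'}-J_3\nu_1-J_{s+s'+1}\nu^*,$$
where
$$\nu_w=(\lambda+\mu)\varphi_w+(2\lambda+\mu+w\mu)\varphi_1,$$
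$$\nu^*=\big(\lambda+\tfrac{s+s'}2\mu\big)\varphi_1+\big(\lambda+\mu+\tfrac{s'}2\mu\big)\varphi_s+\big(\lambda+\tfrac s2\mu\big)\varphi_{s'}.$$
In each case $\pm\Pi=J_{m+1}F_++J_{m-1}F_--J_mF_0$, with the following entries.

| $(s,s')$ | $m$ | $F_+$ | $F_-$ | $F_0$ | $F_++F_--F_0$ |
|---|---|---|---|---|---|
| $(0,0)$ | 2 | $\nu_1$ | $\nu^*$ | $2\nu_0$ | $\mu(\varphi_1-\varphi_0)$ |
| $(2,2)$ | 4 | $\nu^*$ | $\nu_1$ | $2\nu_2$ | $\mu(\varphi_2-\varphi_1)$ |
| $(2,0)$ | 3 | $\nu_2$ | $\nu_0$ | $\nu_1+\nu^*$ | $0$ |
| $(0,2)$ | 3 | $\nu_2$ | $\nu_0$ | $\nu_1+\nu^*$ | $\mu(\varphi_2-\varphi_0)$ |

The last column is nonnegative, and $F_+-F_-\ge2\mu\varphi_1$ in every row. Since $J_{m+1}-J_m=\mu J_mJ_{m+1}$,
$$\pm\Pi=J_m(F_++F_--F_0)+\mu J_m(J_{m+1}F_+-J_{m-1}F_-)\ge2\mu^2J_mJ_{m+1}\varphi_1.\tag{6}$$
So $\Pi$ is definite of order four, and $S$ is a witness. □

Larger witnesses have a specific shape. A *stem* is a level tournament $x_0,\dots,x_m$, with $m\ge1$, in which each $x_l$ with $l\ge2$ splits $\{x_0,x_{l-1}\}$ but not $\{x_0,\dots,x_{l-2}\}$. Its *base* is $\{x_0,x_1\}$. A *ladder* is a stem together with a disjoint set $U$ of one of three kinds.

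- **(T1)** Here $m\ge2$ and $U=\{u\}$. The vertex $u$ splits $\{x_0,x_m\}$ but not $\{x_0,\dots,x_{m-1}\}$. Either $d_u\ne d_{x_0}$, or $\{u,x_0\}$ is symmetric.
- **(T2)** $U=\{u,v\}$ is a symmetric pair, and $\beta(x_0)=\dots=\beta(x_{m-1})\ne\beta(x_m)$, where $\beta(x)$ counts the edges from $x$ to $U$.
- **(T3)** $U=\{z,u,v\}$, where $\{u,v\}$ is one-way and $\{z,u\},\{z,v\}$ are symmetric. Every $x_l$ is balanced on both symmetric pairs, and $z$ splits $\{x_0,x_m\}$ but not $\{x_0,\dots,x_{m-1}\}$.

In (T2) and (T3) we also require that the ladder be level, and that every vertex of $U$ be one-way with the whole stem.

Say that $W$ *tells $x$ from $y$* if $q(W+x)-q(W+y)$ is definite of order $|W|+2$, while $q(W'+x)=q(W'+y)$ for every proper subset $W'$ of $W$.

**Lemma 2.** *In a ladder $S$, the set $S-x_0-x_1$ tells $x_0$ from $x_1$.*

*Proof.* Consider first (T2). A subset of $S$ that does not contain $U$ is a level tournament. By (F1) and (1), the values of $q$ on subsets of $S$ therefore depend on the edges between the stem and $U$ only through $\beta$. So we may assume that no vertex of $U$ splits $\{x_0,\dots,x_{m-1}\}$. For the other two kinds this holds by definition.

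We check that $U$ tells $x_0$ from $x_m$. For a proper subset $U'$, the sets $U'+x_0$ and $U'+x_m$ are both level tournaments, or are isomorphic two-edge paths. For $U$ itself, the difference is:

- definite by $(\ast)$, in (T1);
- equal to $\mu(\beta(x_0)-\beta(x_m))J_{w+2}(\varphi_1-\varphi_w)$ with $w=w_{uv}$, by (1), in (T2);
- equal to $\pm\mu K_\theta\Pi$, by (5), and hence definite by (6), in (T3).

Put $W_l=\{x_{l+1},\dots,x_m\}\cup U$. Suppose that $W_{l+1}$ tells $x_0$ from $x_{l+1}$, where $1\le l<m$. After identifying $x_0$ with $x_l$, the labeled graphs on $W_l+x_0$ and $W_l+x_l$ differ only in the direction of the edge to $x_{l+1}$. By (4), their defect vanishes on sets that do not contain this edge. On $W'+x_{l+1}+x_0$ it equals
$$\pm\mu\big(q(W'+x_0)-q(W'+x_{l+1})\big).$$
Thus $W_l+x_0$ is a witness for these two graphs. By (3) and (5), $W_l$ tells $x_0$ from $x_l$. Descending to $l=1$ proves the lemma. □

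**Lemma 3.** *Assume (a)–(d). Among the ladders of $G$ with reversed base, one with the fewest vertices is a witness.*

*Proof.* Let $S$ be such a ladder. By Lemma 2, it suffices to show that reversed edges other than the base contribute zero in total to (4), on every subset of $S$.

For $l<p$ and $p\ge2$, the vertices $x_l,x_p,x_{p+1},\dots,x_m$ and $U$ form a smaller ladder, except in (T1) with $p=m$. Apart from that exception, $\{x_l,x_p\}$ is therefore not reversed.

(T1) If $d_u\ne d_{x_0}$, then no pair containing $u$ is reversed, by (b). No pair $\{x_l,x_m\}$ is reversed, by (c). Otherwise $u$ is symmetric with $x_0,\dots,x_{m-1}$. Reversing $\{u,x_m\}$ would then violate (d), because of $x_0$ and $x_1$. So by (c), again no pair $\{x_l,x_m\}$ is reversed.

(T2) By (c), the reversed edges between the stem and $U$ form two-edge paths between $u$ and $v$. On a set $S'\supseteq U$, each path contributes $\pm\mu(q(S'-u)-q(S'-v))$, which is zero by (F1). Every other subset of $S$ is a level tournament, on which all terms vanish.

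(T3) Suppose an edge between $x_l$ and $U$ is reversed. By (c), so is $\{x_l,z\}$, and then $u,v$ violate (d). If $\{u,v\}$ is reversed, then $w_{zu}=w_{zv}$ by (c). No vertex of $S$ then splits $\{u,v\}$, so this edge contributes zero. □

From now on, labels are true out-degrees.

**Lemma 4.** *Assume (a)–(d).*

1. *$R$ is partitioned into level strands, each short or a cycle of length at least five. A vertex outside a strand has the same type with all of its vertices.*
2. *If no four-vertex ladder has a reversed base, then these longer cycles are rings.*
3. *If all the strands are short, then each connected component of $R$ has at most $\Delta+2$ vertices.*

*Proof.* Call $(j,k)\in R$ a successor of $(i,j)\in R$ if $\{i,k\}$ is symmetric. By (d), each edge has at most one successor and one predecessor. So $R$ is partitioned into maximal open or closed sequences of edges.

Let $O(x)$ be the set of vertices one-way with $x$. For $(i,j)\in R$, condition (c) shows that $O(j)$ is the disjoint union of $O(i)\cap O(j)$, the vertex $i$, and the head of the successor if there is one. The analogous statement holds for $O(i)$. Hence $\Gamma=O(i)\cap O(j)$ is constant along a sequence, and for each vertex $x$ on it, $O(x)\setminus\Gamma$ consists exactly of its neighbors in the sequence.

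It follows that the sequence avoids $\Gamma$, repeats no vertex, and spans no other one-way pair. So it is a strand, and it is level by (b). By (c), a vertex with different types to the ends of one of its edges lies on it.

Suppose a strand is a path beginning $v_1,v_2,v_3,v_4$. By (a), every vertex has equal in-degree and out-degree in $R$. So $(u,v_1)\in R$ for some $u\in\Gamma$. Then $v_3,v_4$ violate (d). This proves part 1.

Consider a cycle of length at least five. By (c), all its symmetric pairs at a given vertex have the same type. The complement of the cycle is connected, so this type is the same throughout. Suppose an outside vertex $u$ splits an edge $\{i,j\}$ of the cycle. Then $u\in\Gamma$, and $d_u=d_i$ by (c). The stem $i,j,u$, together with a vertex of the cycle consecutive to neither $i$ nor $j$, is a ladder of kind (T1). This proves part 2.

For a short strand $X$, put $\Omega(X)=X\cup\Gamma$. For any $x\in X$, this set consists of $x$, $O(x)$, and at most one more vertex $x'\in X$. So it has at most $\Delta+2$ elements. Suppose another strand $X_2$ has an edge $\{x,j\}$. Then $j\in\Gamma$, so $x'\in O(j)\subseteq\Omega(X_2)$. Hence $\Omega(X)\subseteq\Omega(X_2)$, and equality holds by symmetry. So $\Omega$ is constant on each component of $R$, which proves part 3. □

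**Lemma 5.** *Assume (a)–(d), and that no ladder with at most $\ell$ vertices has a reversed base. Then every short strand $X$ of Lemma 4 is masked.*

*Proof.* Put $L=\ell-4$. Let $M_0=X$, and let $M_{k+1}$ consist of $M_k$ and its splitters.

A *chain* is a sequence $v_1,\dots,v_k$ such that, with $X_l=X+v_1+\dots+v_l$, each $v_l$ splits $X_{l-1}$ and, if $l\ge2$, does not split $X_{l-2}$. Every $v\in M_k\setminus M_{k-1}$ ends a chain with $v_l\in M_l\setminus M_{l-1}$. To see this for $k\ge2$, choose $v_{k-1}\in M_{k-1}$ whose relation to $v$ differs from the common relation of $M_{k-2}$ to $v$, and continue backwards.

A chain is *clean* if $X_k$ is level and every pair in $X_k$ that contains some $v_l$ is one-way. A clean chain, preceded by an edge of $X$ that $v_1$ splits, is a stem with reversed base. For the empty chain, any edge of $X$ is such a stem.

*Step 1: chains of length at most $L+1$ are clean.* Take a shortest unclean chain, and let $u=v_k$ be its last vertex. A splitter of $X$ is one-way with $X$ by Lemma 4, and has the same label by (c). So $k\ge2$.

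If $u$ has a different label or is symmetric with $X$, then $v_1,\dots,v_{k-1}$ and $u$ give a ladder (T1). Otherwise $u$ is one-way with $X_{k-2}$ and symmetric with $v_{k-1}$. Then $v_1,\dots,v_{k-2}$ and $\{u,v_{k-1}\}$ give a ladder (T2). Either ladder has $k+2\le\ell$ vertices, a contradiction.

In particular, $M_L$ is level, and $M_L\setminus X$ is one-way with $X$.

*Step 2.* Take a chain of length $k\le L$. Let $P$ be a symmetric pair outside $X_k$, with the label of $X$, whose members are one-way with all of $X_k$. Then the number $\beta(x)$ of edges from $x$ to $P$ is constant on $X_k$. Otherwise the first $X_l$ on which it is not constant gives a ladder (T2) with $l+4\le\ell$ vertices.

*Step 3: the symmetric pairs in $M_L\setminus X$ are disjoint.* Suppose $\{z,u\}$ and $\{z,v\}$ are two such pairs. Let $M_{k+1}$ be the first layer containing one of $z,u,v$, and let $v_1,\dots,v_k$ precede that vertex on a chain. If $k\ge1$, none of the three splits $X_{k-1}$.

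Suppose $a,b\in\{z,u,v\}$ form a symmetric pair, and $a$ splits $X_k$ but $b$ does not. Since $b$ is one-way with $X$, the sequence $v_1,\dots,v_k,a,b$ is an unclean chain, contrary to Step 1. So all three vertices split $X_k$, and by Step 1 they are one-way with it.

By Step 2, $\beta$ is constant on $X_k$ for each symmetric pair among the three. The constant is $1$, since the members of the pair split $X_k$. Thus $u$ and $v$ have the same relation to each vertex of $X_k$, opposite to that of $z$. In particular $\{u,v\}$ cannot be symmetric. We obtain a ladder (T3) with $k+5\le\ell$ vertices, a contradiction.

As $X$ is short, all symmetric pairs in $M_L$ are disjoint. Consequently $|M_L|\le\Delta+2$.

*Step 4: closures are reached within $L$ steps.* Let $P$ be empty, or a pair disjoint from $X$. Define the layers $M_k^P\subseteq M_k$ as above, but with $P$ deleted, and put $s_k=|M_k^P|$. Suppose the layers increase strictly up to $k=L$.

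For $k+3\le L$, choose $v\in M^P_{k+2}\setminus M^P_{k+1}$. It does not split $M^P_k$, so it sends either $0$ or $s_k$ edges into $M^P_k$. Since symmetric pairs are disjoint, the average out-degree inside $M^P_k$ lies in $[s_k/2-1,\ s_k/2]$. Hence, for some $x\in M^P_k$, the numbers of edges that $x$ and $v$ send into $M^P_k$ differ by at least $s_k/2-1$.

However, $d_x=d_v$, and no vertex outside $M^P_{k+3}\cup P$ splits $\{x,v\}$. Therefore $s_k/2-1\le s_{k+3}-s_k+2$, that is,
$$s_{k+3}-6\ge\tfrac32(s_k-6).$$
Since $s_5\ge7$ and $L=5+3\lceil\log_{3/2}\Delta\rceil$, we get $s_L\ge\Delta+6$, a contradiction. So $[X]_P=M_L^P$. Taking $P=\emptyset$ proves (M1) and (M2).

*Step 5.* Let $P$ be a symmetric pair in $[X]\setminus X$. By Step 4, every vertex of $[X]_P\setminus X$ ends a chain of length at most $L$ that avoids $P$. By Steps 2 and 3, $\beta$ is constant on $[X]_P$. Some member of $P$ splits $[X]_P$, since otherwise $[X]_P$ would be a module of $G$ that contains $X$ and omits $P$. So the constant is $1$, which is (M3). □

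**Lemma 6.** *Let $X$ be masked in a labeled graph, let $U$ be disjoint from $X$, and let $Y,Y'\subseteq X$ be tournaments of equal size. Then $q(U\cup Y)=q(U\cup Y')$.*

*Proof.* Deleting vertices outside $X$, while keeping the labels, only shrinks closures and so preserves (M1)–(M3). We may thus assume that the vertex set is $X\cup U$.

Let $v\in U$ split $X$. If $v$ belongs to a symmetric pair $\{v,v'\}$ of $[X]$, put $X^+=X+v+v'$. In that case $v'$ also splits $X$, by (M3). Otherwise put $X^+=X+v$. The set $X^+$ is masked, because $[X^+]=[X]$ and $[X^+]_P=[X]_P$ for every remaining symmetric pair $P$.

We use induction on $|U|+|Y|$. Identify $Y'$ with $Y$ by any bijection, and put $S=U\cup Y$. The two labeled graphs on $S$ differ by reversals inside $Y$, and between $Y$ and splitters of $X$. By induction, they give the same $q$ on proper subsets of $S$. By (3), it remains to show that the sum (4) vanishes.

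- A reversed edge $\{y_1,y_2\}\subseteq Y$ contributes zero, since $q(S-y_1)=q(S-y_2)$ by induction.
- Suppose $\{y,v\}$ is reversed and $v$ has no partner $v'$. Then $q(S-y)=q(S-v)$, by induction applied to $X^+$ and the tournaments $Y-y+v$ and $Y$.
- Suppose $v$ has a partner $v'$. All of $X$ is balanced on $\{v,v'\}$, so $\{y,v\}$ and $\{y,v'\}$ are reversed together and form a directed path. They contribute $\pm\mu(q(S-v)-q(S-v'))$. This is zero by induction applied to $X^+$, $Y+v'$ and $Y+v$. □

*Completion of the proof.* Clearly (i) implies (ii). If (ii) holds, there is no witness of size at most $\ell$, and Lemmas 1, 3, 4 and 5 give (iii).

Assume (iii). In a reversible strand, the vertices with different types to the ends of an edge are exactly those next to that edge on the strand. So any one edge determines the strand, and distinct reversible strands are edge-disjoint. We show that each contributes zero to (4), for every $S$.

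A cycle contained in $S$ contributes zero by telescoping. Otherwise the edges of the strand inside $S$ form directed segments, and a segment from $v$ to $v'$ contributes $\mu(q(S-v')-q(S-v))$. For a ring, shifting the segment is a labeled isomorphism between $S-v'$ and $S-v$. For a short strand $X$, the sets $(S\cap X)-v$ and $(S\cap X)-v'$ are tournaments of equal size, and Lemma 6 applies.

Hence $e\equiv0$, and (3) gives $q=q'$. This proves (i) for every horizon distribution. □

### Proof of Corollary 1

Reversing a family of reversible strands preserves all out-degrees exactly when the corresponding edges of the multigraph have equal in-degree and out-degree at every vertex. A nonempty family of this kind exists exactly when the multigraph has a directed cycle. Such a cycle yields a directed cycle of $G$.

In a tournament every strand is a single edge, and it is reversible exactly when its closure is level. So without a level module of size at least two, there is no reversible strand. Conversely, such a module induces a regular tournament, which contains a directed cycle of reversible edges. □

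### Proof of Proposition 2

We first record estimates that are also used for Proposition 3. Give each vertex an independent exponential delay $\xi_u$ of rate $\lambda$, and each ordered pair one, $\xi_{uv}$, of rate $\mu$. The adoption time of $v$ can be realized as the minimum of $\xi_{u_0}+\xi_{u_0u_1}+\cdots$ over directed paths ending at $v$. We use Harris's (1960) inequality: an increasing event and a decreasing event of independent variables are nonpositively correlated.

Let $m_1(t)=\max_i\mathbb P(i\in Z_t)$ and $m_2(t)=\max_{i\ne k}\mathbb P(i,k\in Z_t)$. They grow at rates at most $\lambda+\mu\Delta m_1$ and $2(\lambda+\mu)m_1+2\mu\Delta m_2$, respectively. Hence
$$m_1(t)\le\lambda te^{\mu\Delta t},\qquad m_2(t)\le Ct^2e^{2\mu\Delta t}.\tag{7}$$
Put $u_t(B)=\mathbb P(Z_t\cap B=\emptyset)$. Then
$$u_t(B)\le e^{-\lambda|B|t},\qquad u_t(B)\ge\tfrac12\ \text{ for }t\le c/\max\{|B|,\Delta\}.\tag{8}$$
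If $B$ contains $S$ and its neighbors, and $W\cap B=\emptyset$, then (F2) gives
$$\mathbb P(Z_t=S\cup W)=q_t(S)\,\mathbb P(Z_t=W).\tag{9}$$

Now fix $i\ne j$. Choose $B\ni i,j$ of size $b=\min\{n,\lceil C_1\Delta\rceil\}$, for a large constant $C_1$. Let $\alpha=\mathbb P(Z\cap B=\{i\})$, and let $\alpha'$ be the probability that the observed sequence, restricted to $B$, begins with $i,j$. Since
$$\alpha'=\int_0^\infty e^{-ht}\,\mathbb E\big[r_j(Z_t)\mathbb 1\{Z_t\cap B=\{i\}\}\big]dt,$$
we have
$$\frac{h\alpha'}{\alpha}=\lambda+\mu A_{ij}+\mu\sum_{k\notin B}A_{kj}\,\mathbb P(k\in Z\mid Z\cap B=\{i\}).$$

Applying (8) and (9) to $B$ enlarged by the neighbors of $i$ gives $\alpha\ge c/b^2$. Hence also $\alpha'\ge c/b^2$.

If $B=V$, the last sum is empty. Otherwise, Harris's inequality and (7) give, for $k\notin B$,
$$\mathbb P(k\in Z,\ Z\cap B=\{i\})\le\int_0^\infty he^{-\lambda(b-1)t}m_2(t)\,dt\le C/b^3.$$
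So the sum is at most $C\Delta/b\le1/4$. Estimates of $\alpha$ and $\alpha'$ with a small constant relative error therefore determine $A_{ij}$. By the Chernoff and union bounds, $Cb^2\log(n/\delta)$ sequences suffice for all pairs. □

### Proof of Proposition 3

Let $G'\in\mathcal G_{n,\Delta}$ be inequivalent to $G$. We find $B,S$ for which $\psi_{G',B,S}$ has a large mean. Replacing $G$ by an equivalent graph changes neither the data, nor the types, nor $\omega$. So assume that, within its class, $G$ differs from $G'$ in the fewest entries.

Let $B$ contain $S$ and its neighbors in both graphs, with $|B|\le\Lambda$. Since $\psi_{G,B,S}$ has mean zero, (9) gives
$$I(S):=-\mathbb E\,\psi_{G',B,S}=\int_0^\infty he^{-ht}u_t(B)\big[e_t(S)-q_t(S)\,b_t\big]dt,\tag{10}$$
where the boundary term is
$$b_t=\mu\sum_{k\notin B,\ j\in B}(A_{kj}-A'_{kj})\,\rho_t(k),\qquad\rho_t(k)=\mathbb P(k\in Z_t\mid Z_t\cap B=\emptyset).$$
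If $S$ is a witness of size $s$, then by (8),
$$\Big|\int_0^\infty he^{-ht}u_t(B)\,e_t(S)\,dt\Big|\ge\Big(\frac c{s\Lambda}\Big)^{s+1}.\tag{11}$$
It remains to control the boundary term.

*Case 1: there is a witness $S$ of size $s\le4$.* If $n\le\Lambda$, take $B=V$, so that $b_t=0$. Otherwise take $|B|=\Lambda$.

Harris's inequality gives $\rho_t(k)\le m_1(t)$. Applying (9) to $\{k\}$, and using this upper bound for $k$ and its neighbors, gives
$$\rho_t(k)\ge q_t(k)\big(1-(\Delta+1)m_1(t)\big).$$
Since $q_t(k)\ge\lambda te^{-\mu\Delta t}$, we obtain $|\rho_t(k)-\lambda t|\le C\Delta^2t^2$ for $t\le1/\Delta$. For larger $t$ this bound is trivial. The sum defining $b_t$ has at most $2\Delta\Lambda$ nonzero terms. So for some number $\kappa$ and all $t$,
$$|b_t-\kappa t|\le C\Lambda\Delta^3t^2.$$

Applying (10) to the empty set, with the same $B$, and using (8),
$$|I(\emptyset)|\ge(c|\kappa|-C\Delta^3)\Lambda^{-2}.$$
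Thus either $|I(\emptyset)|\ge\Lambda^{-2}$, and we use the statistic $\psi_{G',B,\emptyset}$, or $|\kappa|\le C\Delta^3$.

In the latter case, (8) and the bound $q_t(S)\le Ct^se^{s\lambda t}$, which follows from (1), show that the boundary term contributes at most $C\Delta^3\Lambda^{-s-2}$ to $|I(S)|$. These constants do not depend on $C_0$. For large $C_0$, this contribution is at most half of the bound in (11). Either way, some statistic has absolute mean at least $c\Lambda^{-5}$.

*Case 2: there is no such witness.* By Lemmas 1, 3 and 4, conditions (a)–(d) hold, and every strand is short or a ring. Reversing a ring would give an equivalent graph closer to $G'$, so all the strands are short.

The graphs are inequivalent, so by Proposition 1 some strand is not masked. Lemmas 5 and 3 then give a ladder $S$ that is a witness. Its size satisfies $s\le\min\{\ell,\omega+3\}$.

Let $B$ consist of $S$, its neighbors, and all components of $R$ that meet them. By Lemma 4,
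$$|B|\le\ell(\Delta+1)(\Delta+2)\le\Lambda.$$
No reversed edge crosses the boundary of $B$. So $b_t=0$, and (11) gives $|I(S)|\ge\Delta^{-Cs}$.

If $G$ is acyclic, only Case 1 occurs, because (a) and (b) would force a nonempty $R$ to contain a directed cycle.

*Sampling.* We have shown that every inequivalent candidate has a statistic with absolute mean at least $\varepsilon=\Delta^{-C\min\{\omega,\log\Delta\}}$. For acyclic $G$ we may take $\varepsilon=\Delta^{-C}$.

Each statistic is bounded by $C\Lambda\Delta$. It is determined by $B$, $S$, and the in-neighborhoods of the vertices of $B$. So there are at most $n^{C\Lambda\Delta}$ distinct statistics. By Hoeffding's inequality, $\Delta^C\varepsilon^{-2}\log(n/\delta)$ products estimate all their means within $\varepsilon/3$, with probability $1-\delta$. Then $G$ has score at most $\varepsilon/3$, and every inequivalent graph has score at least $2\varepsilon/3$. □

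### Proof of Proposition 4

*Construction.* Consider the regular tournament on $\mathbb Z_{2p+1}$ with edges $i\to i+1,\dots,i+p$. It is *prime*, meaning that a module with two or more vertices is the whole set. Indeed, a module containing $a$ and $a+d$, with $1\le d\le p$, contains the vertices between them. So it contains some $i$ and $i+1$, then their splitter $i+p+1$, and then both remaining intervals.

Let $r=\lfloor\log_3\Delta\rfloor-1$, and start with $V_0=\{x_0\}$. For $k=0,\dots,r$, take new prime regular tournaments $Y_k,Y'_k$ of size $3^k$. Form $V_{k+1}=V_k\cup Y_k\cup Y'_k$ by adding all edges
$$V_k\to Y_k\to Y'_k\to V_k.$$
Each $V_k$ induces a regular tournament.

Choose $y_k\in Y_k$ and $y'_k\in Y'_k$, and set $x_k=y_{k-1}$ for $k\ge1$. The directed triangles $D_k=(x_k,y_k,y'_k)$ are edge-disjoint. Finally, add a vertex $a$ that receives an edge from $y_r$ and sends an edge to every other vertex. The resulting tournament has degree $3^{r+1}\le\Delta$.

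For $\sigma\in\{0,1\}^{\{0,\dots,r\}}$, let $G_\sigma$ be obtained by reversing each $D_k$ with $\sigma_k=1$. Out-degrees do not depend on $\sigma$. All vertices other than $a$ and $y_r$ have the same out-degree, and each of $a,y_r$ has an out-degree shared by no other vertex. Put
$$G=G_{(0,1,\dots,1)},\qquad G'=G_{(1,1,\dots,1)}.$$

*Both graphs are learnable.* Suppose $M$ is a level module of either graph, with $|M|\ge2$. It avoids $a$ and $y_r$. Let $k$ be least with $M\subseteq V_{k+1}$. Then $y_k\notin M$. For $k=r$ this was just noted. For $k<r$, the vertex $y_{k+1}$ splits $y_k$ from every other vertex of $V_{k+1}$.

If $k=0$, then $M=\{x_0,y'_0\}$, which $y_0$ splits. So $k\ge1$. By primality, $|M\cap Y_k|\le1$.

If $M$ meets two of $V_k,Y_k,Y'_k$, it contains all vertices of the third that are not on $D_k$. It then meets all three, and so contains $Y_k-y_k$, a contradiction. Hence $M\subseteq Y'_k$, and $M=Y'_k$ by primality. But $y_k$ splits $Y'_k$, because $D_k$ is reversed. So no such $M$ exists, and Corollary 1 applies.

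*Their distributions are close.* If $\sigma_k=0$ for some $k\ge1$, then $V_k$ is a level module containing $D_0$. By Proposition 1, changing $\sigma_0$ then leaves the law of $Z_t$ unchanged. So for every $t$ and every family $\mathcal E$ of sets,
$$\big|\mathbb P_G(Z_t\in\mathcal E)-\mathbb P_{G'}(Z_t\in\mathcal E)\big|=\Big|\sum_\sigma(-1)^{|\sigma|}\,\mathbb P_{G_\sigma}(Z_t\in\mathcal E)\Big|.\tag{12}$$

Couple all the processes through the same delays $\xi$, and put $\tau=3^{-r/3}$. For $r\ge2$, each $v\in V_{r+1}$ has at least $3^r$ incoming edges $(u,v)$ that lie on none of the triangles $D_k$. The corresponding events $\{\xi_u+\xi_{uv}\le\tau\}$ are independent, and each has probability at least $c\tau^2$. So, outside an event of probability at most $3^{r+1}\exp(-c\,3^{r/3})$, all of $V_{r+1}$ adopts by time $\tau$ in every $G_\sigma$.

Suppose this happens, and that for some $k$ all six delays between vertices of $D_k$ exceed $\tau$. Then no edge of $D_k$ carries an adoption, so no adoption time depends on $\sigma_k$. The alternating sum of indicators underlying (12) is then zero.

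The probability that every triangle has a delay at most $\tau$ is at most $(6\mu\tau)^{r+1}$. For large $r$, and uniformly in $t$, the total variation distance is therefore at most
$$2^{r+1}\Big[(6\mu\tau)^{r+1}+3^{r+1}e^{-c\,3^{r/3}}\Big]\le3^{-r^2/4}=:\eta.$$

The graphs $G,G'$ have the same $\theta$. Their rates $r_j$ differ only for the three vertices of $D_0$, by a factor of at most $1+\mu/\lambda$. By (1), the laws $p_t,p'_t$ of $Z_t$ satisfy $p'_t\le(1+\mu/\lambda)^3p_t$. Hence
$$D(p'_t\,\|\,p_t)\le\sum_S\frac{(p'_t(S)-p_t(S))^2}{p_t(S)}\le C\eta.$$

*The factor $\log n$.* Let $H_0$ consist of $m=\lfloor n/(3^{r+1}+1)\rfloor\ge1$ disjoint copies of $G$, together with isolated vertices. Let $H_l$ replace the $l$-th copy by $G'$. The closure of an edge stays within its copy, so these graphs have no reversible strand and are learnable.

Given the horizon, the copies evolve independently. So the divergence between $N$ products under $H_l$ and under $H_0$ is at most $CN\eta$, even with the horizons revealed.

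By Fano's inequality, the average error over the $m+1$ hypotheses is at least $1-(CN\eta+\log2)/\log(m+1)$. For $m\ge7$, an error of at most $1/3$ thus requires $N\ge c\eta^{-1}\log(m+1)$. For $m<7$, Pinsker's inequality applied to $H_0,H_1$ gives the same conclusion.

Finally, $\log(m+1)\ge c\log n/\log\Delta$ and $\eta^{-1}\ge\Delta^{c\log\Delta}$. For large $\Delta$, the remaining factors are absorbed by decreasing $c$. □

### Proof of Proposition 5

Let $\pi(S)=\mathbb P(Z=S)$. Integrating (1) against the horizon gives $\pi(\emptyset)=h/(h+n\lambda)$ and, for $S\neq\emptyset$,
$$\big(h+n\lambda+\theta(S)\big)\pi(S)=\sum_{j\in S}r_j(S)\,\pi(S-j).\tag{13}$$
Estimate $\pi(S)$ for all $|S|\le\ell$, within $\varepsilon=n^{-C\ell}$. By Hoeffding's inequality, the stated number of products suffices. The singletons then determine all out-degrees.

For each $S$ with $|S|\le\ell$, enumerate the graphs on $S$ whose out-degrees do not exceed the true ones, and label them with the true ones. There are at most $2^{\ell^2}=n^{O(\log\Delta)}$ of them. Let $\mathcal F(S)$ contain those for which (13) reproduces the estimates within $\varepsilon$ on all subsets of $S$.

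The true induced subgraph belongs to $\mathcal F(S)$. By (5), a witness would produce a discrepancy larger than $2\varepsilon$, if $C$ is large. So by Lemmas 1 and 3, every member of $\mathcal F(S)$ satisfies (b)–(d) relative to the truth, and reverses the base of no ladder in $S$. In particular, all types are determined.

Call a one-way pair *fixed* if, for some $S$, all members of $\mathcal F(S)$ orient it alike. *Link* one-way pairs $\{i,j\}$ and $\{i,k\}$ when $\{j,k\}$ is symmetric. By (c), each member of $\mathcal F(\{i,j,k\})$ reverses both or neither. So the orientation of each linked class is known up to reversal, and is known exactly if the class contains a fixed pair.

In any other class, (c) shows that linked pairs form directed two-edge paths, and (d) allows at most one link at each end of a pair. The class is therefore a directed trail. Reversing it moves one unit of out-degree between its ends, or changes no out-degree if it is closed. Choosing directions that give the true out-degrees is thus a bipartite flow problem, which is feasible because $G$ solves it. Let $H$ be any solution.

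The graphs $G$ and $H$ satisfy (a), and they differ on a union of classes with no fixed pair. Each pair in this union is reversed by some member of $\mathcal F(S)$, for every $S$ of size at most $\ell$ containing it. Hence (b)–(d) hold for $G$ and $H$, and no reversed pair is the base of a ladder with at most $\ell$ vertices. By Lemmas 4 and 5 and Proposition 1, $H$ is equivalent to $G$. □
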